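\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\mypara}[1]{\medskip\noindent{\bf #1}\quad}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zt}{\mathbb{Z}_3}
\newcommand{\No}{\mathbb{N}_0}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\prof}{\boldsymbol{\sigma}}
\newcommand{\nexp}{\textup{\textsc{NExpTime}}}

\begin{document}

\title{Exact Distributed Synthesis in Continuous Time\\ Is Undecidable in Nine Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Distributed interactive Markov chains, due to Hermanns, Kr\v{c}\'al and Vester, model cooperating players who act on their local histories in continuous time. The known undecidability proofs for them use plays of unbounded length. In discrete time, a bound on the length makes synthesis decidable. We show that in continuous time it does not. It is undecidable whether a target can be reached with probability at least $153/158$ by two players who never communicate, make at most one decision each, and stop after at most nine transitions in total. For three players and five random delays, the existence of strategies that meet a given threshold is $\Sigma^1_1$-hard.

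Both results depend on asking for an exact threshold below $1$. In acyclic models, reachability with probability $1$ is \nexp-complete, and the optimal probability can be computed to any precision. The latter also holds for arbitrary models under a deadline, for any number of players and any communication structure, even if one player is hostile.
\end{abstract}

\section{Introduction}\label{sec:intro}

The synthesis of distributed controllers is undecidable in general~\cite{PR90}, and a standard remedy is to bound the horizon. In discrete time this always works. A finite system that runs for boundedly many steps has finitely many histories, so its deterministic strategies can be enumerated. For decentralised partially observable Markov decision processes (DEC-POMDPs), the resulting problem is \nexp-complete~\cite{BGIZ02}.

Hermanns, Kr\v{c}\'al and Vester~\cite{HKV16} asked how the foundations of distributed synthesis change when time is modelled explicitly. In their \emph{distributed interactive Markov chains} (distributed IMCs), each player controls a finite module. Modules move by instantaneous actions, possibly shared with other modules, and by exponentially distributed delays. A player sees the transitions of its own module and the times at which they happen. The players cooperate to reach a set of global states.

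That work proves several undecidability results, and gives an algorithm for a class of two-player models. The undecidability is imported from discrete time, by simulating POMDPs and DEC-POMDPs for unboundedly many steps. One may therefore expect a bound on the horizon to remove it. The obstacle is that even a short history now contains real numbers.

\begin{example}\label{ex:stopwatch}
Alice takes two delay transitions, at times $x<x'$, and then says \emph{long} or \emph{short}. Bob, whom she cannot observe, takes one delay transition of rate $1$, at time $y$. Suppose that they lose if she says \emph{short} while $x<y<x'$, or if she says \emph{long} while $y>x'$. From her point of view the two risks are $e^{-x}-e^{-x'}$ and $e^{-x'}$. To play optimally, she must say \emph{long} when $x'-x>\ln 2$ and \emph{short} when $x'-x<\ln 2$.
\end{example}

The rules of this game mention only the order of events, yet an optimal player has to measure a duration exactly. We show that such measurements can force the players to cut the time axis into infinitely many equal cells, and to arrange a whole computation on pairs of cells. A single play inspects only a small part of this arrangement, but every part is inspected with positive probability.

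\mypara{Our contribution}
We study distributed IMCs under two kinds of bounded horizon: the modules are \emph{acyclic}, or the target has to be reached by a \emph{deadline}. As in~\cite{HKV16}, the \emph{existence} problem asks for strategies that reach the target with probability at least $p$, and the \emph{value} problem asks whether the supremum over all strategies is at least $p$. Our results are as follows.
\begin{enumerate}
\item For acyclic models and $p=1$, the numerical values of the times are of no use to the players. The two problems coincide and are \nexp-complete.
\item For rational $p<1$, both problems are undecidable on acyclic models. This is our main result. It holds for two players who share no action and whose plays have at most seven delays and two actions. With three players and five delays, the existence problem is $\Sigma^1_1$-hard, and so lies outside the arithmetical hierarchy.
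\item The value can be computed to any precision for every acyclic model, and for every model under a deadline. There is no restriction on the number of players or on how they communicate. Nearly optimal strategies need only a digital clock, whose resolution we bound explicitly. The value remains approximable if one player is hostile.
\end{enumerate}
The second result shows that continuous time is a source of undecidability in its own right, which is present without loops and without communication. The third is, to our knowledge, the first synthesis algorithm that applies to all distributed IMCs, at the price of a deadline and an arbitrarily small error.

\section{Distributed Interactive Markov Chains}\label{sec:defs}

We write $\No$ for the non-negative integers and $\Zt$ for the integers modulo $3$. For a condition $\chi$, the number $[\chi]$ is $1$ if $\chi$ holds and $0$ otherwise. Functions of real arguments are Borel measurable, and ``almost all'' refers to Lebesgue measure. The model is that of~\cite{HKV16}.

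\begin{definition}[Distributed IMC]
A \emph{module} consists of a finite set of states, an initial state, a finite alphabet of actions, a set of \emph{action transitions} labelled by actions, and a finite set of \emph{delay transitions} labelled by positive rational \emph{rates}. A \emph{distributed IMC} $\G$ is a tuple of $n$ modules, one for each of the players $1,\dots,n$. A \emph{global state} consists of one state of each module.
\end{definition}

An action is \emph{private} if it belongs to the alphabet of only one player. Otherwise it is a \emph{handshake}. We keep the standing assumption of~\cite{HKV16}: each action $a$ belongs to some module in which no cycle of action transitions contains $a$.

We denote by $\lambda_{\min}$ the least rate in $\G$. For each module take the largest total rate leaving one of its states, and let $\Lambda$ be the sum of these numbers. We assume that $\G$ has at least one delay transition.

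\subsection{Strategies and plays}

Whenever a player enters a state, it commits to one of the action transitions leaving that state, if there is any. The commitment stands until the player's next transition. An action is \emph{enabled} if every player who has it in its alphabet is committed to a transition with that label. While some action is enabled, a scheduler picks one, and the players concerned execute it in zero time.

When no action is enabled, the delay transitions leaving the current local states race. Each draws an independent exponential delay with its rate, and the fastest is taken by its module alone. If there is no such transition either, the play stays in its current state forever.\footnote{In~\cite{HKV16}, plays are made infinite by adding idle delay self-loops. We omit this padding, and do not count it as steps.}

The \emph{local history} of a player lists its own states and commitments, together with the labels and absolute times (\emph{timestamps}) of the transitions in which it took part. A \emph{strategy} is a measurable map from local histories to distributions over the available commitments. It is \emph{pure} if it never randomises. A \emph{profile} $\prof$ has one strategy for each player.

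Let $T$ be a set of global states, given as a list. The event $\diamond T$ consists of the plays that stay in a state of $T$ for a positive amount of time. The event $\diamond^{\le\tau}T$ requires such a stay to begin by the rational deadline $\tau>0$. By~\cite[Theorem~1]{HKV16}, the scheduler cannot change the probability of an event that is determined by the local views of the players. Both events are of this kind. We therefore fix the scheduler that picks the first enabled action in some fixed order, and write $\pr^{\prof}$ for the resulting measure.

\begin{lemma}\label{lem:pure}
If some profile gives an event probability at least $p$, then so does some pure profile.
\end{lemma}
\begin{proof}
Give each player a sequence of independent uniform seeds, and let it sample its $i$th commitment using the $i$th seed. Fixing all seeds yields a pure profile. The original probability is the average over the seeds. \qed
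\end{proof}

\subsection{Synthesis with a bounded horizon}

Put $\val=\sup_{\prof}\pr^{\prof}(\diamond T)$ and $\val^{\le\tau}=\sup_{\prof}\pr^{\prof}(\diamond^{\le\tau}T)$. Given $\G$, $T$ and a rational $p\in[0,1]$, we consider three problems.
\begin{description}
\item[Existence] Is there a profile $\prof$ with $\pr^{\prof}(\diamond T)\ge p$?
\item[Value] Is $\val\ge p$?
\item[Approximation] Given also a rational $\varepsilon>0$, and the promise that $\val\ge p$ or $\val\le p-\varepsilon$, which of the two holds? The \emph{time-bounded} version asks the same about $\val^{\le\tau}$.
\end{description}
The first two problems are called \emph{qualitative} if $p=1$, and \emph{quantitative} in general. Numbers are written in binary unless stated otherwise.

\begin{definition}[Acyclic model]
A distributed IMC is \emph{acyclic} if no module has a cycle of transitions. Its \emph{depth} is the sum, over all modules, of the largest number of delay transitions on a path.
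\end{definition}

\section{Clocks do not help acyclic models win almost surely}\label{sec:qual}

We begin with the case in which time can be abstracted away. The \emph{shape} of a local history is obtained by replacing its distinct positive timestamps by $1,2,\dots$ in increasing order. A strategy is \emph{clock-free} if it depends only on the shape. Such a strategy knows which events were simultaneous, but knows no durations.

\begin{theorem}\label{thm:qual}
For an acyclic distributed IMC, the following are equivalent.
\begin{enumerate}
\item $\val=1$.
\item Some profile reaches $T$ with probability $1$.
\item Under some pure clock-free profile, every play is in $\diamond T$.
\end{enumerate}
Deciding whether they hold is \nexp-complete, and hard already for three players.
\end{theorem}

The proof adapts the use of Ramsey's theorem by which Naor and Stockmeyer~\cite{NS95} make local algorithms depend only on the order of identifiers.

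\begin{proof}
Clearly 3 implies 2, and 2 implies 1. Suppose that 3 fails, and let $d$ be the depth. We bound the losing probability of every pure profile $\prof$ from below by the same positive number. By Lemma~\ref{lem:pure}, this refutes 1.

Let $U$ be a set of $m\le d$ positive reals. Its \emph{colour} is the table that gives, for each player and each shape with $m$ positive timestamps, the commitment made by $\prof$ when these timestamps are the elements of $U$. As $\G$ is acyclic, the number of possible colours is finite and independent of $\prof$. By Ramsey's theorem there is a number $R$, depending only on $\G$, such that any $R$ positive reals include a set $X$ of size $d$ whose subsets of equal size have equal colour.

The colours of the subsets of $X$ define a pure clock-free profile. It agrees with $\prof$ on all histories with timestamps in $X\cup\{0\}$. By assumption it has a losing play. Move the delay transitions of that play, keeping their order, to times in $X$. The result is still a losing play of the clock-free profile, and hence of $\prof$.

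Call $U$ \emph{bad} if $\prof$ has a losing play whose delay transitions happen exactly at the times in $U$. We have shown that any $R$ positive reals include a bad set of size at most $d$. Let $\rho_m$ be the probability that $m$ independent uniform points of $(0,1)$ form a bad set. Drawing $R$ such points gives $\sum_{m\le d}\binom Rm\rho_m\ge1$. Hence $\rho_m\ge2^{-R}$ for some $m\le d$.

Consider a play of $\prof$ with delay transitions of rates $\lambda_1,\dots,\lambda_m$ at times $t_1<\dots<t_m<1$, and put $t_0=0$. Its density is $\prod_i\lambda_ie^{-E_i(t_i-t_{i-1})}$, where $E_i\le\Lambda$ is the total rate in the $i$th race. The increasing tuples that form bad sets have volume $\rho_m/m!$. So $\prof$ loses with probability at least
\[
2^{-R}\min(1,\lambda_{\min})^d\,e^{-\Lambda}/d!\,.
\]

Plays of an acyclic model have polynomial length. Condition 3 can thus be checked by guessing a table of exponential size and enumerating all plays with delays at times $1,2,\dots$ Hardness is proved in Appendix~\ref{app:hard}. \qed
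\end{proof}

\section{Undecidability Results}\label{sec:undec}

For thresholds below $1$, the situation changes completely.

\begin{theorem}\label{thm:undec}
For acyclic distributed IMCs the following holds.
\begin{enumerate}
\item The value problem is $\Pi^0_1$-complete and the existence problem is $\Pi^0_1$-hard. Both are hard already for $p=153/158$ and two-player models of depth $7$ that have no handshakes and in which each player takes at most one action.
\item The existence problem is $\Sigma^1_1$-hard for $p=61/62$ and three-player models of depth $5$.
\end{enumerate}
\end{theorem}

Two players are necessary, since an acyclic model with one player is solved by backward induction on its states. Table~\ref{tab:overview} compares the results with earlier ones.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
\hline
 & Finite-horizon & Distributed IMCs & Acyclic\\
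 & DEC-POMDPs~\cite{BGIZ02} & \cite{HKV16} & distributed IMCs\\
\hline\hline
Qual.\ existence & Decidable & Undec., $n\ge3$ & \nexp-complete\\
Qual.\ value & Decidable & Undec., $n\ge2$ & \nexp-complete\\
\hline
Quant.\ existence & Decidable & Undec., $n\ge2$ & Undec., $n\ge2$\\
 & & & $\Sigma^1_1$-hard, $n\ge3$\\
Quant.\ value & Decidable & Undec., $n\ge2$ & $\Pi^0_1$-complete, $n\ge2$\\
\hline
\end{tabular}
\medskip
\caption{Reachability with $n$ players. The last column is proved in this paper.}
\label{tab:overview}
\end{table}

The upper bound in part 1 follows from Theorem~\ref{thm:approx} below: as $\val$ can be computed to any precision, $\val<p$ is semi-decidable.

For the lower bounds we use tilings. A \emph{tiling system} is a finite set $D$ of tiles with relations $H,V\subseteq D\times D$. A \emph{tiling} is a map $\theta:\No^2\to D$ such that, for all $m,m'$,
\[
(\theta(m,m'),\theta(m+1,m'))\in H\quad\text{and}\quad(\theta(m,m'),\theta(m,m'+1))\in V.
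\]
Whether a tiling exists is $\Pi^0_1$-complete~\cite{Ber66}; by compactness, the quadrant can be tiled exactly when the plane can. Given also a tile $t^*$, whether some tiling has $\theta(0,m)=t^*$ for infinitely many $m$ is $\Sigma^1_1$-complete~\cite{Har86}.

\subsection{Recovering a grid from distances}

Both reductions obtain the cells of the tiling from the following fact. Constraints on pairs of points at distance less than $2$ determine a three-colouring of the half-line up to a shift.

\begin{lemma}\label{lem:grid}
Let $g_1,g_2:(0,\infty)\to\Zt$. Suppose that for $i\ne j$, for $\delta\in\{0,1\}$ and for almost all $(y,y')$,
\begin{equation}\label{eq:grid}
\delta<y'-y<\delta+1\quad\Longrightarrow\quad g_j(y')-g_i(y)\in\{\delta,\delta+1\}.
\end{equation}
Then there is a real $\gamma$ such that $g_1(y)=g_2(y)=\lfloor y+\gamma\rfloor\bmod3$ for almost all $y$.
\end{lemma}

\begin{proof}
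Call $y$ \emph{regular} if, for both $i$, it is a density point of the set on which $g_i$ takes the value $g_i(y)$. Let $Y$ consist of the $y>0$ whose integer translates in $(0,\infty)$ are all regular. By Lebesgue's density theorem, $Y$ contains almost all $y>0$. Implication~\eqref{eq:grid} holds for \emph{all} $y,y'\in Y$, since otherwise it would fail on a product of two sets of positive measure.

Let $y\in Y$. Choose $y^-<y<y^+$ in $Y$, each within distance $1/2$ of $y$, with $g_2(y^\pm)=g_2(y)$. The pair $(y,y^+)$ gives $g_2(y)-g_1(y)\in\{0,1\}$, and the pair $(y^-,y)$ gives $g_1(y)-g_2(y)\in\{0,1\}$. In $\Zt$ this means $g_1(y)=g_2(y)$. Write $g$ for the common restriction to $Y$. The pairs $(y^+,y+1)$ and $(y^-,y+1)$ show that $g(y+1)-g(y)$ lies in both $\{0,1\}$ and $\{1,2\}$. Thus $g(y+1)=g(y)+1$.

For $y<y'$ in $Y\cap(0,1)$ we have $g(y')-g(y)\in\{0,1\}$. Three such points $y<y'<y''$ cannot have distinct colours, as this would give $g(y')=g(y)+1=g(y'')$. So on $Y\cap(0,1)$ only the colours $a$ and $a+1$ occur, for some integer $a$, and $a+1$ never precedes $a$. Hence there is $\eta\in[0,1]$ such that $g=a$ on $Y\cap(0,\eta)$ and $g=a+1$ on $Y\cap(\eta,1)$. Take $\gamma=a+1-\eta$. \qed
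\end{proof}

\subsection{Two players who never communicate}

\begin{proposition}\label{prop:two}
From a tiling system one can construct a model as in Theorem~\ref{thm:undec}(1), with a target $T$, such that the following are equivalent: a tiling exists; some profile has $\pr^{\prof}(\diamond T)\ge153/158$; and $\val\ge153/158$.
\end{proposition}

We call the players Alice and Bob. In this subsection time is measured in units of $\ln2$. A \emph{timer} is a delay of rate $1$, so it lasts longer than $z$ units with probability $2^{-z}$.

The idea is that Bob's timers give him a random point, for which he names a colour or a tile. Alice's timers give her two random intervals. She lists the answers Bob may give inside them, and her lists must respect local rules that depend on the distances between the endpoints. Her module cannot measure these distances. She therefore reports them herself, and is kept truthful as in Example~\ref{ex:stopwatch}.

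\paragraph{The module of Alice.}
Alice runs four timers $l_1,r_1,l_2,r_2$ in parallel. Her state is the sequence of timers that have expired, and for each missing timer a transition of rate $1$ appends it. Let $x(k)$ be the time at which timer $k$ expires. Put $I_i=(x(l_i),x(r_i))$ for $i=1,2$; this interval may be empty.

When all four timers have expired, she takes one private action to a terminal state that records an \emph{answer}. An answer has two parts:
\begin{itemize}
\item for all timers $k\ne k'$ and $\delta\in\{0,1,2\}$, a \emph{claim}, which is either ``$x(k')-x(k)>\delta$'' or ``$x(k')-x(k)\le\delta$'';
\item sets $P_1,P_2\subseteq\Zt$ and $Q\subseteq P_1\times P_2\times D$.
\end{itemize}
We say that $I_i$ is \emph{claimed short} if she claims $x(r_i)-x(l_i)\le1$. The available answers are those satisfying the following rules.
\begin{description}
\item[(A1)] The claims for $\delta=0$ agree with the order stored in her state.
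\item[(A2)] If $I_i$ is claimed short, then $|P_i|\le2$.
\item[(A3)] Let $i\ne j$ and $\delta\in\{0,1\}$. If she claims both $x(l_j)-x(r_i)>\delta$ and $x(r_j)-x(l_i)\le\delta+1$, then $a'-a\in\{\delta,\delta+1\}$ for all $a\in P_i$ and $a'\in P_j$.
\item[(A4)] Suppose that $I_1$ and $I_2$ are claimed short, and let $(a,b,t),(a',b',t')\in Q$. If $(a',b')=(a,b)$, then $t=t'$. If $(a',b')=(a+1,b)$, then $(t,t')\in H$. If $(a',b')=(a,b+1)$, then $(t,t')\in V$.
\end{description}
Some answer is always available, since the three sets may be empty.

\paragraph{The module of Bob.}
For each \emph{test} $q$ in Table~\ref{tab:tests}, Bob's initial state has a delay transition of rate $\lambda_q$ that selects $q$. He then runs one timer, or two parallel timers in the test \emph{tile}. His state records the test and which timers have expired. In the first three tests he finally takes one private action to a terminal state that records his answer. In the other tests he stops when his timer expires.

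\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|l}
\hline
Test $q$ & $\lambda_q$ & Windows & Bob's answer & Passed if\\
\hline\hline
$\mathit{colour}_1$ & $1$ & $I_1$ & in $\Zt$ & it is in $P_1$\\
$\mathit{colour}_2$ & $1$ & $I_2$ & in $\Zt$ & it is in $P_2$\\
$\mathit{tile}$ & $1$ & $I_1$ and $I_2$ & in $\Zt\times\Zt\times D$ & it is in $Q$\\
$\mathit{between}(k,k',\delta)$ & $1$ & $(x(k),x(k'))$ & none & the claim is ``$>\delta$''\\
$\mathit{after}(k,k',\delta)$ & $2^\delta-1$ & $(x(k'),\infty)$ & none & the claim is ``$\le\delta$''\\
\hline
\end{tabular}
\medskip
\caption{Bob's tests. The last two rows range over the $12$ ordered pairs $k\ne k'$ of Alice's timers and over $\delta\in\{1,2\}$. They refer to her claim about $x(k')-x(k)$ and $\delta$.}
\label{tab:tests}
\end{table}

The table assigns a \emph{window} to each timer of Bob. The window is opened by one timer of Alice and, except in the last row, closed by another. The rates sum to $3+24+12\cdot(1+3)=75$. The model is acyclic, has depth $4+3=7$, and has no handshakes.

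\paragraph{The target.}
A global state is in $T$ if one of the following holds.
\begin{itemize}
\item A timer of Alice has expired, and Bob has not yet selected a test.
\item A timer of Bob has expired, and the timer that opens its window has not.
\item A timer of Bob is running, and the timer that closes its window has expired.
\item Both players are in terminal states, and the test is passed.
\end{itemize}
Almost surely no two delay transitions are simultaneous. So a play misses $T$ exactly when Bob selects his test before any timer of Alice expires, each of his timers expires inside its window, and the test is failed.

\paragraph{A one-shot game.}
Consider first the simpler game in which all timers start at time $0$. A randomised rule $f$ chooses an available answer of Alice from her times $x$. A randomised rule $g$ chooses the answer of Bob from the test and the times $y$ of its timers. Define the loss
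\[
L(f,g)=\sum_q\lambda_q\cdot\pr(\text{the timers of $q$ expire in their windows and $q$ is failed}).
\]

In the actual model, let $s$ be the time at which Bob selects his test. The test is $q$ with probability $\lambda_q/75$, independently of $s$. The event $s<\min_kx(k)$ has probability $75/79$. Given $s$ and this event, the remaining durations of all timers are independent and exponential with rate $1$. So a profile $\prof$ induces rules $f_s,g_s$ for the one-shot game that starts at $s$, and
\begin{equation}\label{eq:loss}
1-\pr^{\prof}(\diamond T)=\frac1{79}\;\E\bigl[L(f_s,g_s)\bigm|s<\min\nolimits_kx(k)\bigr].
\end{equation}

\begin{lemma}\label{lem:oneshot}
We have $L(f,g)\ge5/2$. Equality holds if and only if Alice's claims are almost surely true and the first three tests contribute $0$. Moreover, the infimum of $L$ is attained.
\end{lemma}

\begin{proof}
Fix $k\ne k'$ and $\delta\in\{1,2\}$. The numbers $u=2^{-x(k)}$ and $u'=2^{-x(k')}$ are independent and uniform on $(0,1)$. Given $x$, the two tests with parameters $(k,k',\delta)$ together contribute
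\[
\max(u-u',0)\ \text{ for the claim ``$\le\delta$''},\qquad(2^\delta-1)u'\ \text{ for the claim ``$>\delta$''}.
\]
The second number is strictly smaller if $u>2^\delta u'$, that is, if $x(k')-x(k)>\delta$. The first is strictly smaller if $u<2^\delta u'$. So the true claim is almost surely the unique best one. Its expected contribution is
\[
\int_0^1\!\!\int_0^u\min\bigl(u-u',(2^\delta-1)u'\bigr)\,du'\,du=\int_0^1\frac{(1-2^{-\delta})u^2}{2}\,du=\frac{1-2^{-\delta}}6 .
\]
Summing over the parameters gives $12\cdot(\frac1{12}+\frac18)=\frac52$. The claims for $\delta=0$ are true by (A1). This proves the first two statements.

The last one is the usual compactness argument for independent observations, as in~\cite{MW85}. Let $f_\alpha(x)$ be the probability of Alice's answer $\alpha$. Let $g_{q,\beta}(y)$ be the probability of Bob's answer $\beta$ in test $q$, with a single dummy answer where none is required. Up to null sets, the rules form bounded closed convex subsets of the $L^2$ spaces over the distributions of $x$ and $y$. A minimising sequence therefore has a subsequence that converges weakly to a pair of rules.

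The loss is a finite sum of terms $\lambda_q\,\E[f_\alpha(x)\,w_q(x,y)\,g_{q,\beta}(y)]$, where $w_q$ indicates that Bob's timers expire in their windows. Here $x$ and $y$ are independent. The integral operator with the bounded kernel $w_q$ is Hilbert--Schmidt, so it turns weak convergence into norm convergence. Hence every term converges to its value at the limit. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:two}]
Suppose that $\theta$ is a tiling. Using absolute times, let Bob answer $\lfloor y\rfloor\bmod3$ in the colour tests, and
\[
\bigl(\lfloor y_1\rfloor\bmod3,\ \lfloor y_2\rfloor\bmod3,\ \theta(\lfloor y_1\rfloor,\lfloor y_2\rfloor)\bigr)
\]
in the tile test. Let Alice make true claims, and let $P_1$, $P_2$ and $Q$ be the sets of answers that Bob gives on $I_1$, $I_2$ and $I_1\times I_2$.

This answer is available. Rule (A1) is clear. An interval of length at most $1$ contains at most two values of $\lfloor y\rfloor$, which gives (A2). If $\delta<y'-y<\delta+1$, then $\lfloor y'\rfloor-\lfloor y\rfloor\in\{\delta,\delta+1\}$, which gives (A3). Inside a short interval, integer parts differ by $-1$, $0$ or $1$, so their difference is determined by its residue modulo $3$. This gives (A4).

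The first three tests are never failed inside their windows. The claims concern differences of times, so they stay true when time is measured from $s$. Thus $L(f_s,g_s)=5/2$ for all $s$, and~\eqref{eq:loss} gives $\pr^{\prof}(\diamond T)=153/158$. In particular, $\val\ge153/158$.

\smallskip
Conversely, suppose that $\val\ge153/158$. By~\eqref{eq:loss} and Lemma~\ref{lem:oneshot}, some rules $f,g$ have $L(f,g)=5/2$. Replace each by the deterministic rule that picks the first answer of positive probability. Events of probability zero keep probability zero, so the conditions for equality in Lemma~\ref{lem:oneshot} still hold. Let $g_1$, $g_2$ and $h$ be Bob's answer functions in the first three tests.

Call a value \emph{essential} for a function at a point if the function takes it on a set of positive measure in every neighbourhood of the point. A function with finite range has an essential value at every point, and its actual value is essential at almost every point. By Fubini's theorem, almost every $x$ has the following three properties.
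\begin{itemize}
\item Alice's claims at $x$ are true.
\item Her set $P_i$ contains all essential values of $g_i$ at points of $I_i$, for $i=1,2$.
\item Her set $Q$ contains all essential values of $h$ at points of $I_1\times I_2$.
\end{itemize}
Call such an $x$ \emph{good}. Every non-empty open subset of $(0,\infty)^4$ contains a good $x$. We now extract a tiling in three steps.

\emph{The colours form a grid.} Let $i\ne j$, $\delta\in\{0,1\}$ and $\delta<y'-y<\delta+1$. Choose a good $x$ for which $I_i$ and $I_j$ are small intervals around $y$ and $y'$. If they are small enough, (A3) applies. So~\eqref{eq:grid} holds for the essential values at $y$ and $y'$, and hence for the actual values at almost all pairs. Let $\gamma$ be given by Lemma~\ref{lem:grid}, and put $C_m=(m-\gamma,m+1-\gamma)$. Choose an integer $m_0$ with $C_{m_0-1}\subseteq(0,\infty)$. For $m\ge m_0-1$, both $g_i$ equal $m\bmod3$ almost everywhere on $C_m$.

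\emph{The tile test uses the same grid.} Let $m,m'\ge m_0$, and let $(a,b,t)$ be essential for $h$ at a point $(y_1,y_2)\in C_m\times C_{m'}$. Choose a good $x$ such that $y_2\in I_2$, and $I_1$ has length less than $1$, contains $y_1$ and meets $C_{m-1}$. Then $P_1$ contains $m-1$ and $m$ modulo $3$, and by (A2) nothing else. As $(a,b,t)\in Q$, we get $a\in\{m-1,m\}$. Using $C_{m+1}$ instead gives $a\in\{m,m+1\}$. Hence $a=m\bmod3$. In the same way, $b=m'\bmod3$.

\emph{The tiles match.} Two points that differ by less than $1$ in each coordinate lie in $I_1\times I_2$ for some good $x$ with both intervals short. So (A4) applies to their essential values. Any two points of the square $C_m\times C_{m'}$ are this close. Hence all essential values on this square carry the same tile $\theta(m,m')$. Points on the two sides of an edge between adjacent squares show that $\theta$ respects $H$ and $V$. Thus $\theta$ tiles the quadrant $m,m'\ge m_0$. \qed
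\end{proof}

\subsection{High undecidability for three players}

The last proof used compactness to attain the optimal loss. This fails when players share timestamps, and the existence problem then becomes much harder than the value problem. We first show that a third module, which makes no decisions, lets us express very general optimisation problems.

Fix $k\ge1$ and a finite set $\Gamma$. A \emph{colouring} $g$ assigns an element of $\Gamma$ to every non-empty set of at most $k$ points of $(0,1)$. A \emph{pattern} assigns an element of $\Gamma$ to every non-empty $I\subseteq\{1,\dots,k\}$. Points $u_1>\dots>u_k$ determine the pattern $g[u]:I\mapsto g(\{u_i\mid i\in I\})$. For a function $\varphi$ from patterns to rationals in $[0,1]$, put
\[
\Phi(g)=\E\,\varphi(g[u]),
\]
where $u$ is a sorted sample of $k$ independent uniform points.

\begin{proposition}\label{prop:referee}
Let $c=1/(2^k-1)$. From $\varphi$ one can construct an acyclic three-player model of depth $k$ with the following properties. For every colouring $g$, some profile has $\pr^{\prof}(\diamond T)=1-c\,\Phi(g)$. For every pure profile, some colouring $g$ has $\pr^{\prof}(\diamond T)\le1-c\,\Phi(g)$.
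\end{proposition}

\begin{proof}
We use the consistency test of two-prover proof systems~\cite{FRS94}. Alice's module is a chain of $k$ handshakes $a$, followed by a private choice of a pattern $A$. Bob's module is a chain of $k$ handshakes $b$, followed by a private choice of a colour. Both actions are shared with a \emph{referee}, who has no choices. Let $M$ be a common denominator of the values of $c\varphi$.

The referee takes $k$ delay transitions in sequence, with total rates $k,k-1,\dots,1$. The first one is a race of equal rates that also selects a non-empty set $I\subseteq\{1,\dots,k\}$ and a number $z\in\{1,\dots,M\}$ uniformly. After the $i$th delay, the referee performs $a$, and then $b$ if $i\in I$. If $i=\max I$, it repeats $b$ until $b$ has been performed $k$ times in all. The target consists of the triples of terminal states in which Bob's colour is $A(I)$ and $z>Mc\,\varphi(A)$.

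Handshakes never wait, since Alice and Bob are committed to their only available action. The times $s_1<\dots<s_k$ of the delays are independent of $(I,z)$, and are distributed as $k$ sorted independent exponentials of rate $1$. So the numbers $u_i=e^{-s_i}$ form a sorted uniform sample. Alice observes exactly $u$, and Bob observes exactly the set $\{u_i\mid i\in I\}$. In particular, the pure strategies of Bob are the colourings.

Fix a colouring $g$ and the sample $u$. If Alice answers $g[u]$, the players lose with probability $c\,\varphi(g[u])$. Any other pattern disagrees with Bob on some $I$, and so loses with probability at least $c\ge c\,\varphi(g[u])$. \qed
\end{proof}

It is convenient to describe $\varphi$ by constraints. An \emph{unknown} is a function from $(0,1)^r$, with $1\le r\le5$, to a given finite set. A \emph{term} is a rational-valued expression in variables ranging over $(0,1)$. Its value is determined, through a finite table, by the order of the variables and by the values of the unknowns at tuples of distinct variables. A \emph{system} is a finite set of constraints of two kinds:
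\begin{itemize}
\item \emph{pointwise:} $\psi(\bar v)=0$ for almost all $\bar v$, where $\bar v$ has at most five variables;
\item \emph{integral:} $\int_0^1\psi(\bar v,w)\,dw\ge0$ for almost all $\bar v$, where $\bar v$ has at most three variables.
\end{itemize}
Here $\psi$ is a term. Every Boolean condition on the order of at most five variables, and on the values of the unknowns at them, is a pointwise constraint.

\begin{lemma}\label{lem:systems}
Solvability of systems reduces to the existence problem for acyclic three-player models of depth $5$ and $p=61/62$.
\end{lemma}

\begin{proof}
Consider an integral constraint, and a rational $B>0$ with $|\psi|\le B$. Add a $\{0,1\}$-valued unknown $s(\bar v,w)$ and put $\psi'=\psi-Bs$. The constraint holds if and only if, for some $s$, we have $\int_0^1\psi'(\bar v,w)\,dw=0$ for almost all $\bar v$. For the forward direction, take $s(\bar v,w)=[\,Bw<\int_0^1\psi(\bar v,w')\,dw'\,]$. With all variables independent and uniform,
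\[
\E\bigl[\psi'(\bar v,w)\,\psi'(\bar v,w')\bigr]=\E\Bigl[\Bigl(\int_0^1\psi'(\bar v,w)\,dw\Bigr)^2\Bigr].
\]
Let $\Psi$ be the sum of these products over all integral constraints, plus $\psi^2$ for each pointwise constraint. It is a term in five variables. Its expectation is non-negative for every choice of the unknowns, and can be made zero exactly when the system is solvable.

Let $k=5$. A colour lists one value for each unknown and each ordering of its arguments. The colour of a set of $r$ points thus specifies all unknowns of arity $r$ at all orderings of these points; its other entries are ignored. Up to null sets, every colouring encodes a choice of the unknowns, and every choice is encoded.

Averaging $\Psi$ over the $5!$ ways to assign a sorted sample to the variables gives a function $\varphi_0$ on patterns with $\E\,\varphi_0(g[u])=\E\,\Psi$. Take a rational $B'>0$ with $|\varphi_0|\le B'$, and put $\varphi=\frac12+\varphi_0/(2B')$. Then $\Phi(g)\ge\frac12$ for all $g$, and some $g$ attains equality exactly when the system is solvable. By Proposition~\ref{prop:referee} and Lemma~\ref{lem:pure}, this is equivalent to the existence of a profile that wins with probability at least $1-\frac1{31}\cdot\frac12=\frac{61}{62}$. \qed
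\end{proof}

\begin{proof}[of Theorem~\ref{thm:undec}(2)]
Given a tiling system and a tile $t^*$, we write a system that is solvable exactly when some tiling has $\theta(0,m)=t^*$ infinitely often. Put $\ell(u)=-\log_2u$ and $\nu(u)=\lfloor\ell(u)\rfloor$. All statements about unknowns are meant almost everywhere.

\emph{Distances.} We have $u=\int_0^1[w<u]\,dw$. Multiplying by an indicator, we can therefore write ``if an unknown has a given value, then a given linear inequality holds'' as an integral constraint in up to three variables. Two such implications force a Boolean unknown to equal $[u>1/2]$. In the same way we obtain $[u>2v]$ and $[u>4v]$. From now on, constraints may thus use the conditions $\ell(u)<1$ and $\ell(v)-\ell(u)>\delta$ for $\delta\in\{0,1,2\}$.

\emph{Cells.} Take an unknown $g$ with values in $\Zt$. Require $g(u)=0$ if $\ell(u)<1$. For $\delta\in\{0,1\}$, require $g(v)-g(u)\in\{\delta,\delta+1\}$ if $\delta<\ell(v)-\ell(u)<\delta+1$. Apply Lemma~\ref{lem:grid} with both functions equal to $y\mapsto g(2^{-y})$. Together with the first requirement, it shows that the only solution is $g=\nu\bmod3$. We can now express
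\begin{align*}
\nu(v)=\nu(u)&\iff|\ell(v)-\ell(u)|<1\text{ and }g(v)=g(u),\\
\nu(v)=\nu(u)+1&\iff0<\ell(v)-\ell(u)<2\text{ and }g(v)=g(u)+1.
\end{align*}

\emph{Tiles.} Take an unknown $h(u,v)$ with values in $D$. Require $h(u,v)$ and $h(u',v')$ to be equal, related by $H$, or related by $V$, whenever $(\nu(u')-\nu(u),\nu(v')-\nu(v))$ is $(0,0)$, $(1,0)$ or $(0,1)$, respectively. These are pointwise constraints in four variables. Their solutions are the functions $h(u,v)=\theta(\nu(u),\nu(v))$ with $\theta$ a tiling.

\emph{Recurrence.} Take an unknown $f(u,w)$ with values in $\{-1,1\}$, and require
\begin{equation}\label{eq:rec}
\ell(o)<1\quad\Longrightarrow\quad\Bigl|\int_0^zf(u,w)\,dw\Bigr|\le\int_0^u[h(o,w)=t^*]\,dw .
\end{equation}
This is a pair of integral constraints in the variables $o,u,z$. For $\ell(o)<1$, the right-hand side is the measure $\mu(u)$ of the set of $w<u$ with $\theta(0,\nu(w))=t^*$.

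If $t^*$ occurs infinitely often in the first column, then $\mu(u)>0$ for all $u$, and $f(u,w)=(-1)^{\lfloor w/\mu(u)\rfloor}$ satisfies~\eqref{eq:rec}. Otherwise $\mu(u)=0$ for all small $u$. For almost all such $u$, constraint~\eqref{eq:rec} makes the continuous function $z\mapsto\int_0^zf(u,w)\,dw$ vanish. Then $f(u,\cdot)=0$ almost everywhere, which is impossible. Lemma~\ref{lem:systems} completes the reduction. \qed
\end{proof}

\begin{remark}
On the models of Theorem~\ref{thm:undec}(2), the value problem is in $\Pi^0_1$ and the existence problem is not. Hence some acyclic model of depth $5$ has no optimal profile.
\end{remark}

\section{Approximability for bounded horizons}\label{sec:approx}

We now show that any positive tolerance restores decidability. Cut $(0,\tau]$ into $N$ \emph{slots} of equal length. A strategy is \emph{$N$-digital} if it reads a timestamp $t$ only through the slot number $\lceil tN/\tau\rceil$.

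\begin{theorem}\label{thm:approx}
For distributed IMCs with any number of players, the following holds.
\begin{enumerate}
\item For all $\tau$ and $N$, one can compute a pure $N$-digital profile $\prof$ with
\[
\pr^{\prof}(\diamond^{\le\tau}T)\ge\val^{\le\tau}-\frac{(\Lambda\tau)^2}{2N}.
\]
\item The number $\val^{\le\tau}$ can be computed to any precision. For acyclic models, so can $\val$.
\item The approximation problem for acyclic models is \nexp-complete. So is the time-bounded approximation problem for arbitrary models, if $\lceil\Lambda\tau\rceil$ is also given in unary.
\end{enumerate}
\end{theorem}

Rounding the timestamps seen by a good strategy can ruin it. As~\eqref{eq:rec} illustrates, it may depend on arbitrarily fine details of a timestamp that it shares with another player. We instead replace each slot by a \emph{random} representative, the same for all players.

\paragraph{Ticks.}
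We use the standard uniformisation of the delays. Let \emph{ticks} arrive according to a Poisson process of rate $\Lambda$. At a tick, at most one delay transition is taken: one of rate $\lambda$ that leaves a current local state is chosen with probability $\lambda/\Lambda$. With the remaining probability nothing happens, and no player notices the tick. This yields the same distribution of plays, and the ticks do not depend on the strategies.

\paragraph{The algorithm.}
Let $\G_N$ be the following finite game, played on the modules of $\G$. After the actions at time $0$, there are rounds $1,\dots,N$. In round $i$, a tick with timestamp $i$ occurs with probability $\Lambda\tau/(N+\Lambda\tau)$, independently of other rounds. It is followed by actions as usual. The players win if the global state is in $T$ at a moment when no action is enabled.

This game has finitely many pure profiles, each with a rational winning probability. By the argument of Lemma~\ref{lem:pure}, one of them is optimal. The algorithm returns it, read as an $N$-digital profile, together with its winning probability $v_N$.

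\paragraph{Correctness of the algorithm.}
Let $C$ be the event that no slot contains two ticks.

\begin{proposition}\label{prop:correct}
Every profile satisfies $\pr^{\prof}(\diamond^{\le\tau}T\mid C)\le v_N$. The profile returned by the algorithm attains equality.
\end{proposition}

\begin{proof}
Given $C$, the slots contain a tick independently, each with probability $\Lambda\tau/(N+\Lambda\tau)$. The position of a tick within its slot is uniform. We may therefore first draw independent uniform points $x_1,\dots,x_N$, one in each slot, and then decide independently which of them are ticks.

For a fixed $x=(x_1,\dots,x_N)$, let $\prof^x$ be the profile of $\G_N$ in which each player replaces every timestamp $i\ge1$ by $x_i$ and then follows $\prof$. Each player still uses only its local history, since $x$ is a constant. Given $C$ and $x$, the play of $\prof$ up to time $\tau$ has the same distribution as the play of $\prof^x$ in $\G_N$, up to this renaming of timestamps. So it wins with probability at most $v_N$, and we average over $x$. For the profile returned by the algorithm, $\prof^x$ is optimal in $\G_N$ for every $x$. \qed
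\end{proof}

\begin{proof}[of Theorem~\ref{thm:approx}]
A slot contains two or more ticks with probability at most $(\Lambda\tau/N)^2/2$. So $C$ fails with probability at most $\kappa=(\Lambda\tau)^2/(2N)$. By Proposition~\ref{prop:correct}, the returned profile wins with probability at least $\pr(C)v_N$, and no profile wins with probability more than $\pr(C)v_N+\kappa$. This proves part 1, and also $|\val^{\le\tau}-v_N|\le\kappa$.

In an acyclic model of depth $d$, the time of the last delay transition has expectation at most $d/\lambda_{\min}$. By Markov's inequality, every profile satisfies
\begin{equation}\label{eq:tail}
0\le\pr^{\prof}(\diamond T)-\pr^{\prof}(\diamond^{\le\tau}T)\le\frac{d}{\lambda_{\min}\tau}.
\end{equation}
This proves part 2.

For part 3, in the acyclic case put $\tau=8d/(\lambda_{\min}\varepsilon)$ and $K=d$. In the time-bounded case put $K=\lceil2\Lambda\tau+\log_2(8/\varepsilon)\rceil$. In both cases put $N=\lceil4(\Lambda\tau)^2/\varepsilon\rceil$. Then $\kappa\le\varepsilon/8$, the number $N$ is at most exponential in the input, and $K$ is polynomial.

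A play of $\G_N$ has more than $K$ delay transitions with probability at most $\varepsilon/8$. This is trivial in the acyclic case. In the other case it follows from Markov's inequality, because the number $X$ of ticks satisfies $\E\,2^X\le e^{\Lambda\tau}$.

By the standing assumption, each action is executed only polynomially often between two delays. So the histories of $\G_N$ with at most $K$ delay transitions have polynomial length, and there are exponentially many. Guess a pure profile on these histories, and compute the probability $w$ of winning within $K$ delay transitions. This is a sum of exponentially many products of at most $N$ rationals of polynomial size, so it takes exponential time. Accept if $w\ge p-\varepsilon/2$.

If the value in question is at least $p$, some guess has $w\ge p-3\varepsilon/8$. If it is at most $p-\varepsilon$, every guess has $w\le p-7\varepsilon/8$. Hardness is proved in Appendix~\ref{app:hard}. \qed
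\end{proof}

Approximation remains possible when one module belongs to an adversary, such as an attacker or an uncontrolled environment.

\begin{theorem}\label{thm:hostile}
For every distributed IMC with $n$ players and every deadline $\tau$, the number
\[
\sup_{\sigma_1,\dots,\sigma_{n-1}}\ \inf_{\sigma_n}\ \pr^{(\sigma_1,\dots,\sigma_n)}(\diamond^{\le\tau}T)
\]
can be computed to any precision. For acyclic models, the same holds with $\diamond T$.
\end{theorem}

Here one representative per slot does not suffice, because the team may use a shared timestamp as a secret. The proof in Appendix~\ref{app:hostile} samples many representatives instead.

\section{Discussion and Conclusion}\label{sec:discussion}

For acyclic distributed IMCs, how far time can be abstracted depends on the question. To win almost surely, the players need only the order of their events. To be nearly optimal, they need a digital clock. For exact thresholds no effective finite abstraction exists, even for two independent modules that stop after nine steps.

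The closest earlier result is the undecidability theorem of~\cite{HKV16}, which uses handshakes and unboundedly long plays. In discrete time, undecidability is also known for agents that fully observe their local states~\cite{PMACC25}, again with an unbounded horizon. For one fully informed controller in continuous time, even exact time-bounded reachability is decidable if Schanuel's conjecture holds~\cite{MSS20}. Time-bounded weighted timed games have an undecidable value problem but an approximable value (see~\cite{VO26}); there the bound is on time, and the number of steps is unrestricted.

Several of our tools come from other areas. Keeping Alice truthful is an instance of a proper scoring rule~\cite{Sav71}. The functionals of Proposition~\ref{prop:referee} generalise linear combinations of graph homomorphism densities, whose non-negativity is undecidable by a theorem of Hatami and Norine~\cite{HN11}. Enforcing structure through vanishing squares, as in Lemma~\ref{lem:systems}, is familiar from finitely forcible graph limits~\cite{CKM18}. Those arguments evaluate one function on several overlapping samples. The two-player construction has to work without that possibility, since its players have no observation in common.

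Discretisation with explicit error bounds is known for continuous-time Markov games~\cite{FRSZ11}, and for an IMC playing against its environment under partial observation~\cite{HKK13}. For broad classes of team problems, quantised strategies are asymptotically optimal~\cite{SYL17}. Convergence alone gives no stopping criterion, however. Theorem~\ref{thm:approx} supplies a rate for distributed IMCs that depends only on $\Lambda\tau$ and assumes no regularity of the strategies.

Some cases remain open. We have not determined the least depth at which undecidability begins, nor the status of acyclic models in which only one of several players has choices. Our undecidability results concern a bounded number of steps without a deadline, and we make no claim about exact rational thresholds under a deadline.

\begin{thebibliography}{99}

\bibitem{Ber66} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the AMS} 66, 1966.

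\bibitem{BGIZ02} D.~S. Bernstein, R.~Givan, N.~Immerman, and S.~Zilberstein. The complexity of decentralized control of Markov decision processes. \emph{Math. Oper. Res.} 27(4), 2002.

\bibitem{CKM18} J.~W. Cooper, D.~Kr\'al', and T.~L. Martins. Finitely forcible graph limits are universal. \emph{Adv. Math.} 340, 2018.

\bibitem{FRSZ11} J.~Fearnley, M.~Rabe, S.~Schewe, and L.~Zhang. Efficient approximation of optimal control for continuous-time Markov games. In \emph{FSTTCS}, 2011. arXiv:1011.0397.

\bibitem{FRS94} L.~Fortnow, J.~Rompel, and M.~Sipser. On the power of multi-prover interactive protocols. \emph{Theor. Comput. Sci.} 134(2), 1994.

\bibitem{Har86} D.~Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. \emph{J. ACM} 33(1), 1986.

\bibitem{HN11} H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{J. Amer. Math. Soc.} 24(2), 2011. arXiv:1005.2382.

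\bibitem{HKK13} H.~Hermanns, J.~Kr\v{c}\'al, and J.~K\v{r}et\'insk\'y. Compositional verification and optimization of interactive Markov chains. In \emph{CONCUR}, 2013. arXiv:1305.7332.

\bibitem{HKV16} H.~Hermanns, J.~Kr\v{c}\'al, and S.~Vester. Distributed synthesis in continuous time. In \emph{FoSSaCS}, 2016. arXiv:1601.01587.

\bibitem{MSS20} R.~Majumdar, M.~Salamati, and S.~Soudjani. On decidability of time-bounded reachability in CTMDPs. In \emph{ICALP}, 2020. arXiv:2006.05498.

\bibitem{MW85} P.~R. Milgrom and R.~J. Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.} 10(4), 1985.

\bibitem{NS95} M.~Naor and L.~Stockmeyer. What can be computed locally? \emph{SIAM J. Comput.} 24(6), 1995.

\bibitem{Pap94} C.~H. Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{PR90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to synthesize. In \emph{FOCS}, 1990.

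\bibitem{PMACC25} F.~Pontiggia, F.~Mac\'ak, R.~Andriushchenko, M.~Chiari, and M.~\v{C}e\v{s}ka. Decentralized planning using probabilistic hyperproperties. arXiv:2502.13621, 2025.

\bibitem{SYL17} N.~Saldi, S.~Y\"uksel, and T.~Linder. Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control. \emph{IEEE Trans. Autom. Control} 62(5), 2017. arXiv:1511.04657.

\bibitem{Sav71} L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{J. Amer. Statist. Assoc.} 66, 1971.

\bibitem{Sha06} A.~Shapiro. On complexity of multistage stochastic programs. \emph{Oper. Res. Lett.} 34(1), 2006.

\bibitem{VO26} I.~Vialard and J.~Ouaknine. Approximating the value of time-bounded weighted timed games. arXiv:2610.21487, 2026.

\end{thebibliography}

\appendix

\section{Hardness in Theorems~\ref{thm:qual} and~\ref{thm:approx}}\label{app:hard}

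The following problem is \nexp-complete~\cite{Pap94}: given a tiling system, a tile $t_0$ and a number $b$ in binary, can the $b\times b$ square be tiled with $t_0$ at the origin? We transfer the reduction of~\cite{BGIZ02} to our model. Let $m$ be the number of bits of $b$.

A referee without choices sends each of Alice and Bob an independent uniform cell of $\{0,\dots,2^m-1\}^2$. It does so in $2m$ phases, one coordinate after the other and least significant bit first. A phase consists of two delays, each of total rate $1$. The first is a race that selects one uniform bit for each player. To send $0$ to a player, the referee performs two handshakes with that player after the first delay and one after the second. To send $1$, it performs one and then two. The module of each player is a chain of $6m$ handshakes, followed by a private choice of a tile.

The referee stores its position in this sequence and a constant number of bits. This suffices to determine whether both cells lie in the square, whether they are equal, whether Bob's cell is the right or upper neighbour of Alice's, and whether Alice's cell is the origin. A triple of terminal states is in $T$ unless both cells lie in the square and the tiles violate the corresponding condition: equality, $H$, $V$, or Alice's tile being $t_0$. No other state is in $T$. The model is acyclic and has polynomial size.

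If the square can be tiled, the players decode their cells and follow a tiling, so every play wins. Otherwise, fix a pure profile and the $4m$ times of the delays, which are independent of the cells. The two strategies become two maps from cells to tiles. Some pair of cells loses, since otherwise the maps would agree on the square and tile it. Hence $\val\le1-2^{-4m}$. This proves hardness for the qualitative problems, and for approximation with $p=1$ and $\varepsilon=2^{-4m}$.

For the time-bounded problem, note that $\Lambda=1$, and put $\tau=20m$. The total duration $Z$ satisfies $\E\,e^{Z/2}=2^{4m}$. So it exceeds $\tau$ with probability at most $2^{4m}e^{-10m}\le2^{-4m-1}$. Take $\varepsilon=2^{-4m-1}$ and $p=1-\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:hostile}}\label{app:hostile}

The statement for acyclic models follows from the time-bounded one by~\eqref{eq:tail}. Conditioning on $C$ changes the winning probability of every profile by at most $(\Lambda\tau)^2/(2N)$. It is therefore enough to fix $N$ and approximate the value conditioned on $C$.

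As in Proposition~\ref{prop:correct}, the conditioned system is $\G_N$, except that a tick in round $i$ carries the timestamp $x_i$. The vector $x$ is drawn from the uniform distribution $\mu$ on the product of the slots. For any product distribution $\pi$ on this space, let $v(\pi)$ be the sup-inf value when $x$ is drawn from $\pi$.

Call $\pi$ an \emph{$M$-grid} if each of its factors is uniform on $M$ distinct points. All $M$-grids have the same value $v^M$, since the points serve only as names. This value is the sup-inf of an explicit polynomial with rational coefficients over products of simplices. It can thus be approximated using the decidability of the first-order theory of the reals. We complete the proof by showing, for a computable number $B$ independent of $M$, that
\[
v^M\le v(\mu)\le v^M+B/\sqrt M .
\]

\paragraph{The first inequality.}
Cut each slot into $M$ equal parts. Let the team $1,\dots,n-1$ follow strategies for an $M$-grid, reading only the part in which each timestamp lies. The offsets of the $x_i$ within their parts are independent of the parts. Conditioned on all offsets, $x$ is distributed as an $M$-grid. So the team achieves under $\mu$ whatever it can guarantee on an $M$-grid.

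\paragraph{The second inequality.}
This is a sample average argument of the kind used in multistage stochastic programming~\cite{Sha06}. Fix the strategies of the team. Let $\Omega$ be the finite set of winning plays of $\G_N$. Given $x$, the probability of $\omega\in\Omega$ is a product of chance factors and of the probabilities of the commitments in $\omega$. Let $a_\omega(x)\in[0,1]$ be this product without the factors of player $n$.

A \emph{node} is a pair $(h,c)$ of a local history $h$ of player $n$ in $\G_N$ and a commitment $c$ available after it. We use a dummy commitment where no action is available. With an added root, the nodes form a finite tree under the prefix order. For a node $e=(h,c)$, let $O(e)$ be the set of rounds that appear in $h$; for the root it is empty. These sets grow along the tree, and the decision at $h$ may depend exactly on the $x_i$ with $i\in O(e)$.

Let $\Omega_e$ consist of the plays in $\Omega$ whose last node is $e$. From the leaves upwards, define
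\[
F^\pi_e(x)=\sum_{\omega\in\Omega_e}a_\omega(x)+\sum_h\min_cU^\pi_{(h,c)}(x),
\qquad
U^\pi_e(x)=\int F^\pi_e(x)\prod_{i\notin O(e)}\pi_i(dx_i),
\]
where $(h,c)$ ranges over the children of $e$. All these functions take values in $[0,|\Omega|]$.

If each minimum is replaced by the average under a strategy of player $n$, then by Fubini's theorem the number at the root is the winning probability against that strategy. The function $U^\pi_{(h,c)}$ depends only on timestamps visible at $h$, so a strategy can attain all minima at once. Hence $U^\pi_{\mathrm{root}}$ is exactly what the team guarantees under $\pi$.

Now draw $M$ independent uniform points in every slot, and let $\pi$ be the product of the resulting empirical distributions. Almost surely it is an $M$-grid. With the expectation taken over the sample, put
\[
\Delta_e=\E\int|U^\pi_e-U^\mu_e|\,d\pi .
\]
We pass from $U^\mu_e$ to $U^\pi_e$ in two stages.

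First keep the integrand $F^\mu_e$, which does not depend on the sample, and replace $\mu_i$ by $\pi_i$ for one $i\notin O(e)$ at a time. Given the samples in the other slots, such a step replaces the mean of a function with values in $[0,|\Omega|]$ by its average over $M$ independent points. The expected absolute error is at most $|\Omega|/\sqrt M$.

Then replace $F^\mu_e$ by $F^\pi_e$, and use $|\min_cy_c-\min_cy'_c|\le\sum_c|y_c-y'_c|$. Together the two stages give
\[
\Delta_e\le\frac{N|\Omega|}{\sqrt M}+\sum_{e'\text{ a child of }e}\Delta_{e'} .
\]
So $\Delta_{\mathrm{root}}\le B/\sqrt M$, where $B$ is $N|\Omega|$ times the size of the tree. For some $M$-grid $\pi$ we therefore have
\[
U^\mu_{\mathrm{root}}\le U^\pi_{\mathrm{root}}+B/\sqrt M\le v^M+B/\sqrt M .
\]
Taking the supremum over the strategies of the team proves the second inequality. \qed

\end{document}
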